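\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Null}{Null}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Sharp Spectral Threshold for Convex Reformulations of the\\ Trust-Region Subproblem with Conic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a nonconvex quadratic over the unit ball under arbitrary conic constraints. Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan showed that a convex relaxation of this problem is tight when a suitable recession direction of the constraints is a minimum eigenvector of the Hessian. We remove the requirement that this direction be an eigenvector. Let its Rayleigh quotient be $\lambda_1+\tau(\lambda_2-\lambda_1)\le0$, where $\lambda_1,\lambda_2$ are the two smallest eigenvalues, and let $w$ solve the relaxation. We prove that the problem has an exact convex reformulation unless $1-2\tau<\|w\|<1$. The earlier theorem is the case $\tau=0$. In the new range $\|w\|\le1-2\tau$, the reformulation consists of two explicit convex programs, and it is exact even on instances where the semidefinite relaxation with RLT and SOC-RLT constraints has a gap. The threshold is sharp: the problem is NP-hard on every nonempty open set of excluded pairs $(\tau,\|w\|)$ in $(0,1)^2$. We also extend the accelerated first-order complexity bound and the convex hull description of the epigraph to $\tau>0$.
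\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the \emph{trust-region subproblem} (TRS) with conic constraints,
\begin{equation}\label{eq:trs}
\Opt_h:=\min_{y\in F}\left\{h(y):=y^\top Qy+2g^\top y\right\},\qquad
F:=\{y\in\R^n:~\|y\|\le1,\ Ay-b\in\cK\}.
\end{equation}
Here $\cK\subseteq\R^m$ is a closed convex cone and $Q$ is symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Our standing assumptions are $n\ge2$, $\lambda_1<0$ and $F\ne\emptyset$. Problem \eqref{eq:trs} is the step computation of a trust-region method for constrained optimization. It is NP-hard already for $\cK=\R^m_+$, so one looks for structure that makes it convex.

A natural relaxation of \eqref{eq:trs} minimizes over $F$ the convex underestimator
\begin{equation}\label{eq:f}
f(y):=h(y)+\lambda_1(1-\|y\|^2).
\end{equation}
Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan \cite[Theorem 4]{HK} prove that this second-order cone (SOC) based relaxation is tight if
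\begin{equation}\label{eq:HK}
Qd=\lambda_1d,\qquad Ad\in\cK,\qquad g^\top d\le0\qquad\text{for some }d\ne0.
\end{equation}
If also $-Ad\in\cK$, they show that $f$ is the convex envelope of $h$ on $F$. Condition \eqref{eq:HK} covers the dimension conditions of Jeyakumar and Li \cite{JL} and Hsia and Sheu \cite{HS}, and a condition of Locatelli \cite{Loc}. It is also the hypothesis for the TRS in the later work of Bomze, Jeyakumar and Li \cite{BJL} and, in 2026, of Huy et al.\ \cite{Huy}. A general exactness theory for the standard semidefinite programming (SDP) relaxation has been developed as well \cite{WK,KW}. For linear constraints, however, that SDP has optimal value $\min_Ff$, so this theory concerns the same relaxation.

A second line of work restricts the combinatorics of linear constraints. The SDP strengthened by reformulation-linearization (RLT) and SOC-RLT constraints is tight for one inequality \cite{SZ}, for two parallel inequalities \cite{BA}, and for inequalities whose boundaries do not meet inside the ball \cite{BY}. It can fail for two intersecting ones \cite{BA}. Bienstock and Michalka \cite{BM} solve the problem in polynomial time when polynomially many faces meet the ball. For SOC constraints, stronger relaxations are studied in \cite{BA26}.

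These results leave open what happens when there are many intersecting constraints and \eqref{eq:HK} fails only slightly. The known convex reformulation asks for an exact eigenvector, and it can have a gap as soon as $d$ is perturbed. We measure the distance from \eqref{eq:HK} by
\[
\tau=\frac{d^\top Qd-\lambda_1}{\lambda_2-\lambda_1},
\]
where $d$ is a unit recession direction of the conic constraints, and we obtain the following results.
\begin{enumerate}[(i)]
\item In Section~\ref{sec:reform} we give an exact convex reformulation of \eqref{eq:trs} under a recession condition that does not involve eigenvectors (Theorem~\ref{thm:main}). It applies unless the solution $w$ of the relaxation satisfies $1-2\tau<\|w\|<1$. At $\tau=0$ nothing is excluded and we recover \cite[Theorem 4]{HK}. In Section~\ref{sec:discussion} we show that the result covers instances on which the SDP with RLT and SOC-RLT constraints is not tight.

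\item In Section~\ref{sec:complexity} we solve the reformulation to accuracy $\epsilon$ through $O(\log(1/\epsilon))$ convex quadratic minimizations. We then prove that \eqref{eq:trs} is NP-hard throughout the excluded region (Theorem~\ref{thm:hard}). Thus the threshold $1-2\tau$ is best possible unless P${}={}$NP.

\item In Section~\ref{sec:hull} we describe the convex hull of the epigraph under a condition that does not depend on $g$ (Theorem~\ref{thm:hull}). At $\tau=0$ this is the convex hull theorem of \cite{HK}.
\end{enumerate}

Several of our tools have precedents. Moving along a recession direction until the sphere is reached is the argument of \cite{JL,HK}. The role of multipliers between $-\lambda_2$ and $-\lambda_1$ goes back to Mart\'inez's study of local nonglobal minimizers \cite{Mar}. Ferreira, N\'emeth and Xiao \cite{FNX} use cones around the minimum eigenvector to study quasi-convexity of homogeneous quadratics on the sphere. The last term of our identity \eqref{eq:identity} is an SOC-RLT product \cite{SZ,BA}, and Anstreicher \cite{Ans} combines such products with branching on hyperplanes. Finally, scalar searches over convex programs are familiar for quadratics with one negative eigenvalue, where they yield local minimizers \cite{KPP}. To our knowledge, the convexity of the two pieces (Lemma~\ref{lem:convex}), the fact that they contain a global minimizer (Lemma~\ref{lem:localize}), and the resulting threshold are new.

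\emph{Notation.} The Euclidean unit ball is $B$. For matrices, $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle$ is the trace inner product. The symbol $\sigma$ always denotes a sign $\pm1$. A minimum over the empty set is $+\infty$.

\section{Tight Convex Reformulation without an Eigenvector Condition}\label{sec:main}

We first eliminate one coordinate and identify two convex sets on which the resulting objective is convex. We then show that one of these sets contains a global minimizer. Comparisons with the literature and complexity results follow.

\subsection{Reformulation as Two Convex Programs}\label{sec:reform}

With a unit vector $d$ we associate
\[
\rho:=d^\top Qd,\qquad H:=Q-\rho I,\qquad a:=Hd,\qquad \ell(y):=-(a^\top y+g^\top d),\qquad
\tau:=\frac{\rho-\lambda_1}{\lambda_2-\lambda_1}.
\]
We set $\tau=0$ whenever $\rho=\lambda_1$, and $\tau=\infty$ if $\lambda_1=\lambda_2<\rho$. Throughout Section~\ref{sec:reform} we assume the following.

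\begin{condition}\label{cond:main}
The unit vector $d$ satisfies $Ad\in\cK$ and $\rho\le0$. Moreover, either (a) $-Ad\in\cK$, or (b) $\ell(y)\ge0$ for all $y\in F$.
\end{condition}

Put $C:=F+\R d$ and $D:=C\cap B$. The set $D$ is compact and convex. In case (a) it equals $F$. In case (b) it has a conic description with one extra scalar variable. Let
\[
f_\rho(y):=h(y)+\rho(1-\|y\|^2)=y^\top Hy+2g^\top y+\rho .
\]
Since $a^\top d=d^\top Hd=0$, we have
\begin{equation}\label{eq:line}
\ell(y+sd)=\ell(y),\qquad f_\rho(y+sd)=f_\rho(y)-2s\,\ell(y)\qquad(s\in\R).
\end{equation}
Let $\Pi:=I-dd^\top$ and $t(y):=\sqrt{1-\|\Pi y\|^2}$. The chord of $B$ through $y$ in direction $d$ has endpoints $T_\sigma(y):=\Pi y+\sigma t(y)d$. Define the rounding $R(y):=T_+(y)$ if $\ell(y)\ge0$, and $R(y):=T_-(y)$ otherwise. Our new objective is
\begin{equation}\label{eq:phi}
\varphi(y):=f_\rho(\Pi y)-2\,|\ell(y)|\sqrt{1-\|\Pi y\|^2}.
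\end{equation}
Both $R(y)$ and $\varphi(y)$ depend only on $\Pi y$.

\begin{lemma}\label{lem:round}
For all $y\in D$ we have $R(y)\in F$ and $h(R(y))=\varphi(y)\le f_\rho(y)\le h(y)$. Consequently,
\[
\Opt_h=\min_D\varphi=\min_Df_\rho=\min_Dh .
\]
\end{lemma}
\begin{proof}
Choose $x\in F$ with $\Pi x=\Pi y$. Then $R(y)-x$ is a multiple of $d$, and in case (b) it is a nonnegative multiple. As $\cK$ is a convex cone, $R(y)\in F$. By \eqref{eq:line}, $\varphi(y)$ is the minimum of $f_\rho$ on the chord through $y$, and it is attained at $R(y)$. Finally, $f_\rho=h$ on the unit sphere, and $f_\rho\le h$ on $B$ because $\rho\le0$. The last claim follows since $F\subseteq D$.
\end{proof}

In general $\varphi$ is not convex. To locate its convex parts, suppose that $\tau<1$, and put $G:=Q-\lambda_1I$ and $\gamma:=\lambda_2-\lambda_1$. Let $v$ be a unit eigenvector of $Q$ for $\lambda_1$ with $v^\top d\ge0$, where we take $v=d$ if $\tau=0$. Then
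\begin{equation}\label{eq:gap}
G\succeq\gamma(I-vv^\top),\qquad d^\top Gd=\gamma\tau,\qquad H=G-\gamma\tau I .
\end{equation}
For $x\in\R^n$ we write $x_v:=v^\top x$ and $x':=x-x_vv$.

\begin{lemma}\label{lem:cap}
Let $\tau<1$. Then $d_v\ge\sqrt{1-\tau}$. If $\|x\|=1$ and $\sigma x_v\ge\sqrt\tau$, then $\sigma d^\top x\ge0$ and $H$ is positive semidefinite on $x^\perp$.
\end{lemma}
\begin{proof}
The first claim is clear for $\tau=0$. Otherwise $\gamma>0$, and \eqref{eq:gap} gives $\|d'\|^2\le\tau$. Next, $\|x'\|^2\le1-\tau$, so $\sigma d^\top x\ge d_v\sqrt\tau-\|d'\|\|x'\|\ge0$. For $u\perp x$ we have $u_v=(v-x_vx)^\top u$, and hence $u_v^2\le(1-x_v^2)\|u\|^2\le(1-\tau)\|u\|^2$. By \eqref{eq:gap},
$u^\top Hu\ge\gamma\left((1-\tau)\|u\|^2-u_v^2\right)\ge0$.
\end{proof}

\begin{lemma}\label{lem:identity}
Let $\|x\|=1$ and $s:=d^\top x\ne0$. Put $p:=Hx+g+\frac{\ell(x)}{s}x$ and $M:=I-\frac1s dx^\top$. Then $p^\top d=0$, the range of $M$ lies in $x^\perp$, and for all $y\in\R^n$,
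\begin{equation}\label{eq:identity}
f_\rho(y)=f_\rho(x)+2p^\top(y-x)+(y-x)^\top M^\top HM(y-x)+\frac2s\,\ell(y)\,(1-x^\top y).
\end{equation}
\end{lemma}
\begin{proof}
We have $p^\top d=a^\top x+g^\top d+\ell(x)=0$ and $x^\top M=0$. Let $u=y-x$. Then $\ell(y)=\ell(x)-a^\top u$ and $1-x^\top y=-x^\top u$. The last three terms of \eqref{eq:identity} are therefore
\begin{gather*}
2(Hx+g)^\top u+\tfrac2s\ell(x)\,x^\top u,\qquad u^\top Hu-\tfrac2s(a^\top u)(x^\top u),\\
-\tfrac2s\ell(x)\,x^\top u+\tfrac2s(a^\top u)(x^\top u).
\end{gather*}
Their sum is $2(Hx+g)^\top u+u^\top Hu=f_\rho(y)-f_\rho(x)$.
\end{proof}

Each of our two convex programs adds two linear inequalities to $D$. Their domains are
\begin{equation}\label{eq:pieces}
D_\sigma:=\left\{y\in D:~\sigma\ell(y)\ge0,\ \ \sigma v^\top y\ge\sqrt\tau\right\},\qquad\sigma=\pm1 .
\end{equation}

\begin{lemma}\label{lem:convex}
Let $\tau<1$. Then $T_\sigma$ maps $D_\sigma$ into itself, $\varphi=f_\rho\circ T_\sigma$ on $D_\sigma$, and $\varphi$ is convex on $D_\sigma$.
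\end{lemma}
\begin{proof}
The vector $T_\sigma(y)-y$ is a nonnegative multiple of $\sigma d$, and $d_v\ge0$. Together with \eqref{eq:line}, this gives the first two claims.

Let $z,\bar z\in D_\sigma$ with $t(z)>0$. Apply \eqref{eq:identity} with $x=T_\sigma(z)$ and $y=T_\sigma(\bar z)$, so that $s=\sigma t(z)$. The third term is nonnegative by Lemma~\ref{lem:cap}. The fourth is nonnegative because $\sigma\ell(y)\ge0$ and $x^\top y\le1$. As $p\perp d$, we obtain
\[
\varphi(\bar z)\ge\varphi(z)+2p^\top(\bar z-z),
\]
where $p$ depends only on $z$. This proves the convexity inequality at every convex combination $z$ with $t(z)>0$. If a proper convex combination $z$ of $z^1,z^2\in D_\sigma$ has $t(z)=0$, then strict convexity of $B$ gives $\Pi z^1=\Pi z^2=\Pi z$. In that case the three values of $\varphi$ coincide.
\end{proof}

The sets $D_\pm$ omit the band $|v^\top y|<\sqrt\tau$. The main step is to show that a single solution of the convex relaxation can certify that the optimum lies outside this band.

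\begin{lemma}\label{lem:localize}
Let $0<\tau\le\frac12$, and suppose that some minimizer $w$ of $f$ over $D$ has $\|w\|\le1-2\tau$. Then every minimizer $y$ of $f_\rho$ over $D$ with $\|y\|=1$ belongs to $D_+\cup D_-$.
\end{lemma}
\begin{proof}
The point $w\in C$ lies in the interior of $B$. Hence each normal cone of $D=C\cap B$ is the sum of the normal cones of $C$ and $B$ \cite[Corollary 23.8.1]{Roc}. First-order optimality of $y$ and $w$ thus gives a number $\kappa\ge0$ such that
\begin{equation}\label{eq:kkt}
(Hy+g+\kappa y)^\top(x-y)\ge0,\qquad(Gw+g)^\top(x-w)\ge0\qquad\text{for all }x\in C .
\end{equation}
Since $C=C+\R d$, both $Hy+g+\kappa y$ and $Gw+g$ are orthogonal to $d$. In particular, $\ell(y)=\kappa\,d^\top y$. It now suffices to prove $y_v^2\ge\tau$. Indeed, if $\sigma$ is the sign of $y_v$, then Lemma~\ref{lem:cap} gives $\sigma\ell(y)=\kappa\sigma d^\top y\ge0$, and so $y\in D_\sigma$.

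Put $e:=y-w$ and $\mu:=\tau-\kappa/\gamma\le\tau$, so that $H+\kappa I=G-\gamma\mu I$. Add the inequalities \eqref{eq:kkt}, taken at $x=w$ and $x=y$ respectively, and subtract the two orthogonality relations. This gives
\begin{equation}\label{eq:mono}
e^\top Ge\le\gamma\mu\,y^\top e,\qquad d^\top Ge=\gamma\mu\,y^\top d .
\end{equation}
As $y^\top e=1-y^\top w>0$, we have $\mu\ge0$. If $\mu=0$, then $e'=0$ by \eqref{eq:gap}. In that case $\|y'\|=\|w'\|\le1-2\tau$, and $y_v^2\ge4\tau(1-\tau)\ge\tau$.

Now let $\mu>0$. For every $k\in\R$, \eqref{eq:gap} and \eqref{eq:mono} imply
\begin{align*}
2\mu\,(y')^\top(e'-kd')-\mu^2\|y'\|^2&\le\|e'-kd'\|^2\\
&\le\gamma^{-1}(e-kd)^\top G(e-kd)\ \le\ \mu\,y^\top e-2k\mu\,y^\top d+k^2\tau .
\end{align*}
In terms of the reflected unit vector $\hat y:=y'-y_vv$, this reads
\[
\mu\,\hat y^\top e\le\mu^2(1-y_v^2)-2k\mu\,y_vd_v+k^2\tau .
\]
Choosing $k=\mu y_vd_v/\tau$ and using $d_v^2\ge1-\tau$, we get $\hat y^\top e\le\mu(1-y_v^2/\tau)$. Suppose that $y_v^2<\tau$. Then $\mu\le\tau$ yields $\hat y^\top e\le\tau-y_v^2$, and therefore
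\[
\|w\|\ge\hat y^\top w=1-2y_v^2-\hat y^\top e\ge1-\tau-y_v^2>1-2\tau .
\]
This contradicts the hypothesis.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Condition~\ref{cond:main} holds, and let $w$ be any minimizer of the convex function $f$ over $D$.
\begin{enumerate}[(i)]
\item If $\|w\|\le1-2\tau$, then
\begin{equation}\label{eq:reform}
\Opt_h=\min\Big\{\min_{y\in D_+}\varphi(y),\ \min_{y\in D_-}\varphi(y)\Big\}.
\end{equation}
Both inner problems are convex. If $y$ solves the one with the smaller value, then $R(y)$ solves \eqref{eq:trs}.
\item In all cases,
\begin{equation}\label{eq:error}
f(w)\le\Opt_h\le h(R(w))\le f(w)+(\rho-\lambda_1)(1-\|w\|^2).
\end{equation}
In particular, if $\|w\|=1$ or $\tau=0$, then $\Opt_h=f(w)$ and $R(w)$ solves \eqref{eq:trs}.
\end{enumerate}
Thus \eqref{eq:trs} has an exact convex reformulation unless $1-2\tau<\|w\|<1$.
\end{theorem}
\begin{proof}
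(i) The hypothesis forces $\tau\le\frac12$, so Lemma~\ref{lem:convex} gives convexity. Let $y^*$ solve \eqref{eq:trs} and put $\bar y=R(y^*)$. By Lemma~\ref{lem:round}, $\bar y$ is a unit vector that minimizes both $f_\rho$ and $\varphi$ over $D$. If $\tau>0$, then $\bar y\in D_+\cup D_-$ by Lemma~\ref{lem:localize}. If $\tau=0$, the same holds by the definition of $R$, because $v=d$. The claims now follow from Lemma~\ref{lem:round}.

(ii) We have $f\le h$ on $D$, and $f_\rho(w)=f(w)+(\rho-\lambda_1)(1-\|w\|^2)$. Apply Lemma~\ref{lem:round}.
\end{proof}

\begin{remark}\label{rem:HK}
Condition~\ref{cond:main} holds for some $d$ with $\tau=0$ if and only if \eqref{eq:HK} holds. Indeed, $\tau=0$ means $Qd=\lambda_1d$, so $\ell\equiv-g^\top d$, and in case (a) we may change the sign of $d$. Since $f(w)\le\min_Ff\le\Opt_h$, Theorem~\ref{thm:main} contains \cite[Theorem 4]{HK}. For finite $\tau$, \eqref{eq:error} also shows that $R(w)$ has error at most $4(\lambda_2-\lambda_1)\tau^2$ in the excluded range.
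\end{remark}

The programs in \eqref{eq:reform} can also be put in conic form. For $y\in D$, consider the following constraints on a symmetric matrix $Y$:
\begin{equation}\label{eq:sdp}
Y\succeq yy^\top,\qquad\tr Y\le1,\qquad\|Ya+(g^\top d)y\|\le\sigma\ell(y).
\end{equation}

\begin{lemma}\label{lem:sdp}
Let $\tau<1$, and let $y\in D$ satisfy $(v^\top T_\sigma(y))^2\ge\tau$. Then \eqref{eq:sdp} implies $\langle Q,Y\rangle+2g^\top y\ge\varphi(y)$. Consequently,
\[
\min_{y\in D_\sigma}\varphi(y)=\min_{y,Y}\left\{\langle Q,Y\rangle+2g^\top y:~y\in D_\sigma,\ \eqref{eq:sdp}\right\}.
\]
\end{lemma}
\begin{proof}
If $t(y)=0$, then $y=\Pi y$ is a unit vector. This forces $Y=yy^\top$, and both sides equal $h(y)$. Otherwise take $x=T_\sigma(y)$ in Lemma~\ref{lem:identity}. Then $s=\sigma t(y)$, $f_\rho(x)=\varphi(y)$ and $p^\top(y-x)=0$. For fixed $x$, \eqref{eq:identity} is an identity between quadratic polynomials, so it remains true when $yy^\top$ is replaced by $Y$:
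\begin{multline*}
\langle H,Y\rangle+2g^\top y+\rho=\varphi(y)+\big\langle M^\top HM,\;Y-yy^\top+(y-x)(y-x)^\top\big\rangle\\
+\tfrac2s\left(\ell(y)+x^\top\big(Ya+(g^\top d)y\big)\right).
\end{multline*}
The last two terms are nonnegative by Lemma~\ref{lem:cap} and \eqref{eq:sdp}. The left side equals $\langle Q,Y\rangle+2g^\top y+\rho(1-\tr Y)$, and $\rho\le0$. This proves the inequality. By Lemma~\ref{lem:convex}, it applies to every $y\in D_\sigma$. Conversely, for $y\in D_\sigma$ and $x=T_\sigma(y)$, the pair $(x,xx^\top)$ is feasible and has value $\varphi(y)$.
\end{proof}

\subsection{Discussion of Condition~\ref{cond:main} and Comparison with Known Relaxations}\label{sec:discussion}

In case (a), the best choice of $d$ is a minimum eigenvector of the compression of $Q$ to the subspace $\{d:\pm Ad\in\cK\}$. In this case the excluded range has a simple meaning in terms of the trust-region radius.

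\begin{corollary}\label{cor:radius}
Suppose that $\pm Ad\in\cK$, $\rho\le0$ and $\tau<\frac12$. Let $r$ be the least norm of a minimizer of $f$ over $\{y:Ay-b\in\cK\}$, with $r=\infty$ if there is no minimizer. Replace $\|y\|\le1$ in \eqref{eq:trs} by $\|y\|\le\Delta$, where $\Delta>0$ and the domain is nonempty. Then Theorem~\ref{thm:main} gives an exact convex reformulation unless
\[
r<\Delta<\frac{r}{1-2\tau}.
\]
\end{corollary}
\begin{proof}
Rescaling to the unit ball preserves $d$, $\tau$ and the sign of $\rho$. In the original variables it changes $f$ only by an additive constant. If $\Delta\ge r/(1-2\tau)$, apply part (i) to the minimizer of norm $r$. Now let $\Delta\le r$. A minimizer of $f$ over the domain with norm less than $\Delta$ would, by convexity, minimize $f$ over $\{y:Ay-b\in\cK\}$. This contradicts the definition of $r$, so part (ii) applies.
\end{proof}

\begin{remark}\label{rem:generic}
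Small positive values of $\tau$ arise without any special structure in $A$. Suppose $\lambda_1<\lambda_2$, and let $\omega<1$ be the squared norm of the projection of $v$ onto the row space of $A$. Let $d$ be the normalized projection of $v$ onto $\Null(A)$. Then $\|d'\|^2=\omega$, so $\rho-\lambda_1\le(\lambda_n-\lambda_1)\omega$.

If $A$ has $m<n$ independent standard Gaussian rows, then $\mathbb E\,\omega=m/n$, so $\omega\le m/(\delta n)$ with probability at least $1-\delta$. Suppose that $|\lambda_1|$ and $\lambda_2-\lambda_1$ are at least a constant fraction of $\lambda_n-\lambda_1$, and that $m$ is at most a small constant times $\delta n$. On this event, Corollary~\ref{cor:radius} applies for all $\cK$, $b$ and $g$, with $\tau=O(m/(\delta n))$. In contrast, for $\cK=\R^m_+$, condition \eqref{eq:HK} requires $Av\ge0$ or $Av\le0$. This has probability $2^{1-m}$.
\end{remark}

For $y\in B$, we have
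\begin{equation}\label{eq:shor}
f(y)=\min_Y\left\{\langle Q,Y\rangle+2g^\top y:~Y\succeq yy^\top,\ \tr Y\le1\right\}.
\end{equation}
Hence, for linear constraints, the standard SDP has a gap whenever $f$ has no minimizer of norm one over $F$ \cite[Corollary 3]{HK}. Theorem~\ref{thm:main}(i) is therefore not a criterion for tightness of that SDP. The next example shows that it also goes beyond the strengthened SDP of \cite{SZ,BA,BY}.

\begin{example}\label{ex:gap}
Let $Q=-qq^\top$ with $q=(2,-1,0)^\top$, let $g=(-1.2,-1.8,80)^\top$, and impose the two linear inequalities $50y_3\ge\pm(y_2-0.6)$. The vector $d=(1,0,0)^\top$ satisfies Condition~\ref{cond:main}(a), with $\lambda_1=-5$, $\lambda_2=0$, $\rho=-4$ and $\tau=0.2$. In the variables $z=y_1$, $x=y_2-0.6$ and $\eta=50y_3$, the inequalities read $\eta\ge|x|$, and
\begin{align*}
f&=(z+2x)^2+\eta^2/500+1.2x+3.2\eta-5.72,\\
f_\rho&=4zx+3x^2+\eta^2/625+3.2\eta-5.08 .
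\end{align*}
Thus $w=(0,0.6,0)^\top$ and $\min_Ff=-5.72$. Since $\|w\|=1-2\tau$, Theorem~\ref{thm:main}(i) applies. On $B$ we have $|z|\le0.8-0.75x$. Hence $h\ge f_\rho\ge3x^2+3x|x|-5.08\ge-5.08$ on $F$, with equality at $(\pm0.8,0.6,0)^\top$. So $\Opt_h=-5.08$.

Now define a linear functional $L$ on quadratic polynomials by $L(1)=1$ and
\begin{gather*}
L(z)=L(x)=L(z\eta)=0,\quad L(\eta)=0.052,\quad L(zx)=-0.05,\quad L(x\eta)=-0.0312,\\
L(z^2)=0.6338,\quad L(x^2)=0.006,\quad L(\eta^2)=0.5 .
\end{gather*}
Then $L(\|y\|^2)=1$. The moment matrix of $L$ is positive definite, because
\[
0.006>\frac{0.05^2}{0.6338}+\frac{0.0312^2}{0.5-0.052^2}.
\]
The RLT constraint $L(\eta^2-x^2)\ge0$ holds. The SOC-RLT constraints hold as well, since
\[
\|L((\eta\pm x)y)\|^2\le0.05^2+0.006^2+0.011^2<0.052^2,\qquad L(\eta\pm x)=0.052 .
\]
However, $L(h)=L(f_\rho)=-5.0948<\Opt_h$.
\end{example}

\subsection{Complexity on Both Sides of the Threshold}\label{sec:complexity}

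Although $\varphi$ is not quadratic, it can be minimized by solving convex quadratic problems of the kind used in \cite{HK}. For $s$ in the interval $J_\sigma:=\ell(D_\sigma)$, define
\begin{equation}\label{eq:slice}
V_\sigma(s):=\min\left\{f_\rho(y):~y\in D_\sigma,\ \ell(y)=s\right\}.
\end{equation}
The first-order method of \cite{HK} needs projections onto $F$. Ours needs projections onto the domain of \eqref{eq:slice}, which is $D$ with three more linear constraints. The endpoints of $J_\sigma$ are found by linear optimization over $D_\sigma$.

\begin{theorem}\label{thm:alg}
Assume the hypotheses of Theorem~\ref{thm:main}(i), and let $d$, $v$, $\tau$ and $J_\pm$ be given. Put $\Gamma:=\|Q\|+2\|g\|$. Each problem \eqref{eq:slice} is convex. A point $\bar y\in F$ with $h(\bar y)\le\Opt_h+\epsilon$ can be found by solving $O(\log(2+\Gamma/\epsilon))$ of them to accuracy $\epsilon/4$. In total, this takes
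\[
O\left(\Big(1+\sqrt{\|Q\|/\epsilon}\Big)\log(2+\Gamma/\epsilon)\right)
\]
projections and matrix-vector products with $Q$.
\end{theorem}
\begin{proof}
Let $u\perp a$ and $\bar u:=u-(u_v/d_v)d$. Then $\bar u\perp v$, and $u^\top Hu=\bar u^\top H\bar u\ge0$ by Lemma~\ref{lem:cap} with $x=v$. So $f_\rho$ is convex on the domain of \eqref{eq:slice}. Its gradient is $4\|Q\|$-Lipschitz. In $O(1+\sqrt{\|Q\|/\epsilon})$ iterations, Nesterov's method \cite{Nes} therefore finds a feasible $y_s$ whose value $\tilde V(s):=f_\rho(y_s)$ is at most $V_\sigma(s)+\epsilon/4$.

The map $T_\sigma$ preserves the domain of \eqref{eq:slice}. By Lemmas~\ref{lem:round} and~\ref{lem:convex}, we may thus replace $f_\rho$ by $\varphi$ in \eqref{eq:slice} without changing its value. It follows that $V_\sigma$ is convex, that $|V_\sigma|\le\Gamma$, and that $\min V_\sigma=\min_{D_\sigma}\varphi$.

If $J_\sigma$ is a point, one evaluation suffices. Otherwise we use ternary search. Evaluate $\tilde V$ at the trisection points $s_1<s_2$ of the current interval. Discard the right third if $\tilde V(s_1)\le\tilde V(s_2)$, and the left third otherwise. Suppose that $s$ is discarded on the right; the other case is symmetric. Then $V_\sigma(s_2)-V_\sigma(s_1)\ge-\epsilon/4$ and $0\le s-s_2\le s_2-s_1$. By convexity,
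\[
V_\sigma(s)\ge V_\sigma(s_2)-\epsilon/4\ge\tilde V(s_2)-\epsilon/2 .
\]
Let $s^*$ minimize $V_\sigma$, and let $\delta=\min\{1,\epsilon/(4\Gamma)\}$. On the interval $(1-\delta)s^*+\delta J_\sigma$ we have $V_\sigma\le V_\sigma(s^*)+\epsilon/2$. After $O(\log(2/\delta))$ rounds, some point of this interval has been discarded. Hence some computed value is at most $V_\sigma(s^*)+\epsilon$. Take the best $y_s$ over both signs. By Lemma~\ref{lem:round} and \eqref{eq:reform}, $\bar y=R(y_s)$ has the required accuracy.
\end{proof}

We next show that no part of the excluded region can be recovered. Quadratic programming with one negative eigenvalue is NP-hard \cite{PV}, and we place such a program in a small region where $\varphi$ has negative curvature. The polytope in the next lemma is a variant of the constructions in \cite{PV,Mat}. We prove the lemma in Appendix~\ref{app:polytope}.

\begin{lemma}\label{lem:polytope}
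From an instance of \textsc{Subset Sum}, one can compute in polynomial time a rational $\delta\in(0,1]$ and a nonempty rational polytope $P\subseteq[0,1]^N$, given by inequalities, with the following property. Write the points of $P$ as $(\xi,\eta,\zeta)\in\R\times\R\times\R^{N-2}$. Then $\min_P(\eta-\xi^2)$ equals $0$ for a yes-instance, and is at least $\delta$ for a no-instance.
\end{lemma}

\begin{theorem}\label{thm:hard}
Let $U$ be any nonempty open subset of $\{(\tau,r)\in(0,1)^2:r>1-2\tau\}$. It is NP-hard to decide whether $\Opt_h$ is at most a given rational number. This holds even for rational instances in which $\cK=\R^m_+$, Condition~\ref{cond:main}(a) holds, $\{x:Ax\in\cK\}=\R d$, and $(\tau,\|w\|)\in U$ for every minimizer $w$ of $f$ over $F$.
\end{theorem}
\begin{proof}
Rational points are dense in the unit circle. Fix $\theta,\psi\in(0,\pi/2)$ such that $c=\cos\theta$, $s=\sin\theta$, $r=\cos\psi$ and $q=\sin\psi$ are rational and $(s^2,r)\in U$. Since $r>1-2s^2=\cos2\theta$, we have $\psi<2\theta$. Hence
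\[
\kappa:=\frac{2csr}{q}-(c^2-s^2)=\frac{\sin(2\theta-\psi)}{\sin\psi}>0 .
\]
All implicit constants below depend only on $\theta$ and $\psi$. Take $P$ and $\delta$ from Lemma~\ref{lem:polytope}, and let $\epsilon=\epsilon_0\delta/N$ for a sufficiently small rational constant $\epsilon_0>0$. In the variables $y=(y_0,z)\in\R\times\R^N$, set
\begin{gather*}
d=(1,0,\dots,0)^\top,\qquad v=(c,-s,0,\dots,0)^\top,\qquad Q=-vv^\top,\\
g=(-csr,\ g_1,\ \kappa/2,\ 0,\dots,0)^\top,\qquad g_1:=-(c^2-s^2)r-csq .
\end{gather*}
The linear constraints require that $z=(r-\epsilon\xi,\ \epsilon^2\eta,\ \epsilon^2\zeta)$ with $(\xi,\eta,\zeta)\in P$. Their recession cone is $\R d$. We have $\lambda_1=-1$, $\lambda_2=0$, $\rho=-c^2$, $\tau=s^2$ and $a=(0,cs,0,\dots,0)^\top$. For small $\epsilon_0$, every such $z$ satisfies $\|z\|=r+O(\epsilon)<1$, and
\begin{gather*}
\ell(y)=cs\,\epsilon\xi\ge0,\qquad t(y)=q+\frac rq\,\epsilon\xi+O(\epsilon^2),\\
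f_\rho(\Pi y)=\varphi_0+2csq\,\epsilon\xi+(c^2-s^2)\epsilon^2\xi^2+\kappa\epsilon^2\eta+O(\epsilon^3).
\end{gather*}
Here $\varphi_0:=(c^2-s^2)r^2+2g_1r-c^2$, and we used $N\epsilon^4\le\epsilon^3$. Substituting in \eqref{eq:phi} gives
\[
\varphi(y)=\varphi_0+\kappa\epsilon^2(\eta-\xi^2)+O(\epsilon^3).
\]
For small $\epsilon_0$, the error term is at most $\kappa\epsilon^2\delta/3$ in absolute value. By Lemma~\ref{lem:round}, $\Opt_h\le\varphi_0+\kappa\epsilon^2\delta/2$ holds exactly for the yes-instances. All data have polynomial size.

It remains to locate $w$. We have $\partial f/\partial y_0=2(s^2y_0-cs\,\epsilon\xi)$. For fixed $z$, the unique minimizing value of $y_0$ is thus $c\epsilon\xi/s$, and the resulting point lies in $B$ for small $\epsilon_0$. Every minimizer $w$ therefore has $\|w\|=r+O(\epsilon)$. Since $U$ is open, $(\tau,\|w\|)\in U$ for small $\epsilon_0$.
\end{proof}

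\begin{remark}
The gap in this reduction is exponentially small in the input size. Unless P${}={}$NP, it rules out running times that are polynomial in the input size and in $\log(1/\epsilon)$, where $\epsilon$ is the accuracy. It does not rule out a polynomial dependence on $1/\epsilon$.
\end{remark}

\section{Convex Hull of the Epigraph}\label{sec:hull}

We now turn to the set $X:=\{(y,\eta):y\in F,\ h(y)\le\eta\}$. To describe its convex hull we must handle all linear terms at once, so we need a condition that does not involve $g$ or $w$.

\subsection{Convexification by Parallel Splits}

\begin{condition}\label{cond:hull}
The unit vector $d$ satisfies $\pm Ad\in\cK$ and $\rho\le0$, and $\|\Pi y\|\le1-2\tau$ for all $y\in F$.
\end{condition}

For $c\in\R$, we split $F$ along the hyperplane $a^\top y+c=0$ and define the convex sets
\[
X_\sigma(c):=\left\{(y,\eta):~y\in F,\ \exists Y:\ \begin{array}{l}Y\succeq yy^\top,\quad\tr Y\le1,\quad\langle Q,Y\rangle+2g^\top y\le\eta,\\ \|Ya+cy\|\le-\sigma(a^\top y+c)\end{array}\right\}.
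\]

\begin{theorem}\label{thm:hull}
Under Condition~\ref{cond:hull},
\[
\conv(X)=\bigcap_{c\in\R}\conv\big(X_+(c)\cup X_-(c)\big).
\]
Moreover, for each $q\in\R^n$, the function $\eta+2q^\top y$ has the same minimum over $X$ as over $X_+(c)\cup X_-(c)$ for the single value $c=(g+q)^\top d$.
\end{theorem}
\begin{proof}
Taking $Y=yy^\top$ shows that $X\subseteq X_+(c)\cup X_-(c)$ for every $c$.

Condition~\ref{cond:hull} forces $\tau\le\frac12$, so $\tau=\sin^2\theta$ with $\theta\in[0,\pi/4]$. By Lemma~\ref{lem:cap}, the angle between the lines $\R v$ and $\R d$ is at most $\theta$. A unit vector $x\in F$ has $\|\Pi x\|\le\cos2\theta$, so the angle between $\R x$ and $\R d$ is at most $\pi/2-2\theta$. By the triangle inequality for angles, $|v^\top x|\ge\sin\theta$. In particular, $(v^\top T_\sigma(y))^2\ge\tau$ for all $y\in F=D$ and both signs.

Fix $q$ and let $c=(g+q)^\top d$. Apply Lemmas~\ref{lem:sdp} and~\ref{lem:round} with $g+q$ in place of $g$. They show that every $(y,\eta)\in X_\sigma(c)$ satisfies
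\[
\eta+2q^\top y\ge\min_{x\in F}\{h(x)+2q^\top x\}.
\]
This proves the second claim. The set $\conv(X)$ is the sum of a compact convex set and the upward vertical ray. It is thus the epigraph of a closed proper convex function, and equals the intersection of these halfspaces over $q\in\R^n$. The first claim follows.
\end{proof}

\begin{remark}
For $\tau=0$, the bound on $\|\Pi y\|$ is automatic and $a=0$. By \eqref{eq:shor}, $X_+(c)\cup X_-(c)$ is then the epigraph of $f$ over $F$ for every $c$, and we recover \cite[Corollary 14]{HK}. For $\tau>0$ our description is an infinite intersection, although each linear objective needs only one of its members. The constant $1-2\tau$ is sharp here as well. The instances in Theorem~\ref{thm:hard} have $\|\Pi y\|=r+O(\epsilon)$ on $F$, so linear optimization over $\conv(X)$ is NP-hard for $0<\tau\le\frac12$ under any larger bound.
\end{remark}

\subsection{Hollow Constraints}

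As in \cite[Section 3.3]{HK}, holes in the interior of the ball have no effect.

\begin{corollary}\label{cor:hollow}
Let $\mathcal P$ be any subset of the open unit ball. Under Condition~\ref{cond:main}, adding the constraint $y\notin\mathcal P$ does not change $\Opt_h$, and the solutions in Theorems~\ref{thm:main} and~\ref{thm:alg} remain feasible. In case (a), it does not change $\conv(X)$ either.
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem:round}, because $\|R(y)\|=1$. In case (a), each $y\in F$ lies on the segment between the points $T_\pm(y)\in F\setminus\mathcal P$. Since $\rho\le0$, the function $h$ is concave on this segment. Hence $(y,h(y))$ lies on or above a convex combination of the two points $(T_\pm(y),h(T_\pm(y)))$.
\end{proof}

\appendix

\section{Inexact Spectral Information}\label{app:approx}

Exact eigenvalues and eigenvectors are not needed for Theorem~\ref{thm:main}. Suppose that we know numbers $\lambda$ and $\gamma>0$ and a unit vector $v$ such that
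\[
Q-\lambda I\succeq\gamma(I-vv^\top).
\]
Then $\lambda\le\lambda_1<0$. Orient $v$ so that $v^\top d\ge0$. Replace $\lambda_1$ by $\lambda$ in $f$, in $G$ and in \eqref{eq:error}, and set $\tau:=(\rho-\lambda)/\gamma$. Then \eqref{eq:gap} holds, $f$ is a convex underestimator of $h$ on $B$, and $\tau=0$ forces $v=d$. The proofs of Theorems~\ref{thm:main}, \ref{thm:alg} and~\ref{thm:hull} use no other spectral information. These theorems therefore hold with the new quantities, and the reformulation remains exact.

\section{Proof of Lemma~\ref{lem:polytope}}\label{app:polytope}

An instance consists of positive integers $\alpha_1,\dots,\alpha_k$ and an integer $\beta$. We may assume that $0\le\beta\le S:=\sum_i\alpha_i$. The question is whether $\sum_i\alpha_ix_i=\beta$ for some $x\in\{0,1\}^k$.

For $x\in[0,1]^k$, define linear functions $t_k:=0$ and $t_{i-1}:=(5x_i+t_i)/6$ for $i=k,\dots,1$. They take values in $[0,1]$. Let $P$ consist of the points $(\xi,\eta,x,u)$ with $x,u\in[0,1]^k$ and
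\[
\sum_{i=1}^k\alpha_ix_i=\beta,\qquad u_i\ge x_i+t_i-1\ \ (1\le i\le k),\qquad\xi=t_0,\qquad\eta=\sum_{i=1}^k36^{-i}(25x_i+10u_i).
\]
Then $P\subseteq[0,1]^{2k+2}$. The choice $x_i=\beta/S$, $u_i=1$ shows that $P\ne\emptyset$. From $36t_{i-1}^2=25x_i^2+10x_it_i+t_i^2$ we obtain
\[
\eta-\xi^2=\sum_{i=1}^k36^{-i}\big(25x_i(1-x_i)-10(x_it_i-u_i)\big).
\]
Put $\nu_i:=\min\{x_i,1-x_i\}$. Then $x_i(1-x_i)\ge\nu_i/2$ and
$x_it_i-u_i\le\min\{x_it_i,(1-x_i)(1-t_i)\}\le\nu_i$. Hence
\[
\eta-\xi^2\ge\frac52\sum_{i=1}^k36^{-i}\nu_i\ge0\qquad\text{on }P .
\]
For a yes-instance, a binary solution $x$ with $u_i=x_it_i$ gives the value $0$. For a no-instance, rounding $x$ to a nearest binary vector changes $\sum_i\alpha_ix_i$ by at least $1$. So $\max_i\nu_i\ge1/S$, and the lemma holds with $\delta=36^{-k}/S$. \qed

\end{document}
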